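\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Bhat}{\hat B}

\title{Archive-based Evolutionary Algorithms for Submodular Optimization under Subadditive Cost Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a monotone objective with submodularity ratio $\alpha_f$ and a general cost constraint $c(X)\le B$, evolutionary algorithms are known to reach the ratio $(\alpha_f/2)(1-e^{-\alpha_f})$. This ratio refers to the optimum for a reduced budget, which can be of order $B/n$ for submodular costs and zero for subadditive ones. We give a single-objective algorithm with archive that reaches the ratio $1-e^{-\alpha_f}$ against the budget $B/(4\sqrt n)$ for every monotone subadditive cost, with polynomially many evaluations. The result extends to arbitrary monotone costs and contains the earlier approximation guarantee. The new budget is optimal up to a factor $O(\sqrt{\log n})$. Randomness is necessary: deterministic algorithms with polynomially many evaluations can guarantee a constant ratio only against a budget of $O(B\log n/n)$.
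\end{abstract}

\section{Introduction}

Selecting a valuable subset of $n$ elements within a budget $B$ is a basic task in combinatorial optimization. It is well understood if the objective $f$ is monotone submodular and the cost $c$ is linear. Greedy methods then reach the optimal ratio $1-1/e$~\cite{NWF,Svi,FNS}, and $1-1/e-\varepsilon$ is possible in nearly linear time~\cite{EN}. Evolutionary algorithms (EAs) with ratios $1/2$ and $0.6174$ are given in~\cite{ZBP,LQ}. If $f$ only has submodularity ratio $\alpha_f$, polynomially many evaluations cannot beat $1-e^{-\alpha_f}$ by a constant~\cite{HFWK}.

Many costs are not linear. Motivated by routing, Zhang and Vorobeychik~\cite{ZV} analyzed a greedy algorithm for general costs, and Qian et al.~\cite{QSYT} proved the ratio $(\alpha_f/2)(1-e^{-\alpha_f})$ for it and for a multi-objective EA. Later work kept this ratio while improving the runtime or allowing the budget to change~\cite{BFQY,RNNF,NW}. Neumann and Rudolph~\cite[Theorem~3]{NR} obtained it for a single-objective $(1+1)$-EA with archive, using $O(nB\log(nB))$ evaluations for integer costs. These guarantees compare the result with the optimum for a \emph{reduced budget} $R(B,c)$. This budget can be of order $B/n$ even for submodular $c$. It also contains the submodularity ratio $\alpha_c$ of the cost as a factor. Tour lengths, numbers of bins and maxima of linear costs are all subadditive, but they can have $\alpha_c=0$, and then $R(B,c)=0$.

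Better reductions are known for submodular costs. Iyer and Bilmes~\cite{IB} reach $1-1/e$ for submodular $f$ against the budget $B/O(\sqrt n\log n)$, using the ellipsoidal approximation of Goemans et al.~\cite{GHIM}. For $f(X)=|X|$, Svitkina and Fleischer~\cite{SF} reach $1/2$ against $B/O(\sqrt{n/\log n})$ and show that this order is optimal. Both algorithms rely on submodularity of $c$. A subadditive function can be approximated within $\sqrt n\,\mathrm{polylog}\,n$ as well, but the construction of Badanidiyuru et al.~\cite{BDF} needs demand queries, which are much stronger than function evaluations.

We show that function evaluations suffice for the optimization problem. For every monotone subadditive cost, our algorithm obtains the ratio
\[
1-e^{-\alpha_f L}\quad\text{against the budget}\quad \frac{B}{4\sqrt{Ln}},
\]
for all $L\ge1$ in the same run. To our knowledge, no reduction by a factor $n^{1-\Omega(1)}$ was known for this class, and the bound improves on the factor $\sqrt n\log n$ of~\cite{IB} even for submodular costs. For other monotone costs the budget is multiplied by a subadditivity ratio $\sigma_c\ge\alpha_c$. Against $R(B,c)$ the algorithm has ratio $\alpha_f/(2+\alpha_f)$, which exceeds the ratio of~\cite{NR} for every $\alpha_f$. It needs none of these parameters as input. It accepts real costs and uses $O(n^4\log n)$ evaluations whatever the value of $B$, so its runtime bound is worse than that of~\cite{NR} when $B$ is small.

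The algorithm replaces $c$ by linear prices, as is done in~\cite{IB}. After building a solution, it splits the cost among the elements by their Shapley values and raises each price by the \emph{square} of the share. Accumulating squares under a logarithmic potential is familiar from AdaGrad~\cite{DHS} and is related to the axis-parallel ellipsoids of~\cite{GHIM}. Our main observation is that the Shapley values of a cheap set have small Euclidean norm even without submodularity. The prices of a cheap set therefore stay low.

Section~\ref{sec:prelim} fixes the notation and proves the bound on Shapley values. Section~\ref{sec:fixed} studies a $(1+\lambda)$-EA with fixed prices, and Section~\ref{sec:adaptive} adds the price updates and proves the main theorem. Section~\ref{sec:lower} gives lower bounds for randomized and deterministic algorithms. We conclude in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

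Let $U=\{1,\dots,n\}$ with $n\ge2$. We identify subsets of $U$ with bit strings. The functions $f,c\colon2^U\to\mathbb R_{\ge0}$ are monotone, $c(\emptyset)=0$, and $B>0$. An \emph{evaluation} of $X$ returns $f(X)$ and $c(X)$ exactly. A set is \emph{feasible} if its cost is at most $B$, and $K_c$ is the largest size of a feasible set. We assume $K_c\ge1$. We write
\[
\OPT(b)=\max\{f(X):c(X)\le b\},\qquad g(i\mid X)=g(X\cup\{i\})-g(X),
\]
and $p(X)=\sum_{i\in X}p_i$ for a vector $p$.

\begin{definition}
The \emph{submodularity ratio} $\alpha_g$ of a monotone function $g$ is the largest $\alpha\in[0,1]$ such that $g(i\mid X)\ge\alpha\,g(i\mid Y)$ for all $X\subseteq Y$ and $i\notin Y$.
\end{definition}

We assume $\alpha_f>0$ throughout. For the cost we use a weaker notion.

\begin{definition}
For a monotone function $g$ let
\[
\Delta_g(Y)=\max_{X\subseteq U}\bigl(g(X\cup Y)-g(X)\bigr).
\]
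The \emph{subadditivity ratio} $\sigma_c$ is the largest $\sigma\in[0,1]$ such that $\sigma\Delta_c(Y)\le c(Y)$ for all $Y$.
\end{definition}

Thus $\sigma_c=1$ exactly if $c$ is subadditive, that is, $c(X\cup Y)\le c(X)+c(Y)$ for all $X,Y$. Adding the elements of $Y$ in the same order to $X$ and to $\emptyset$, and comparing the increments, gives $\sigma_c\ge\alpha_c$. Since $\sigma_c\,c(i\mid X)\le c(\{i\})$, we also have
\begin{equation}\label{eq:single}
\sigma_c\,c(X)\le\sum_{i\in X}c(\{i\}).
\end{equation}

The reduced budget used in~\cite{NR} is that of~\cite[Equation~4]{QSYT}. For exactly evaluated costs it is
\[
R(B,c)=B\cdot\frac{\alpha_c\bigl(1+\alpha_c^2(K_c-1)(1-\kappa_c)\bigr)}{K_c},
\qquad
\kappa_c=1-\min_{i:\,c(\{i\})>0}\frac{c(i\mid U\setminus\{i\})}{c(\{i\})}.
\]
We need only the following property of it, which underlies the analysis in~\cite{QSYT}.

\begin{lemma}\label{lem:R}
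If $\alpha_c>0$ and $c(O)\le R(B,c)$, then $O$ is feasible and $\sum_{i\in O}c(\{i\})\le\alpha_cB$.
\end{lemma}
\begin{proof}
Let $\eta=\alpha_c^2(1-\kappa_c)$. For $i\notin X$ we have $c(i\mid X)\ge\alpha_c\,c(i\mid U\setminus\{i\})\ge\eta\,c(\{i\})$. Taking $X=\emptyset$ shows $\eta\le1$. Hence $R(B,c)\le B$ and $|O|\le K_c$. Let $\Sigma=\sum_{i\in O}c(\{i\})$ and build $O$ starting with its most expensive element, which costs at least $\Sigma/K_c$. This gives
\[
c(O)\ge(1-\eta)\frac{\Sigma}{K_c}+\eta\Sigma=\frac{1+\eta(K_c-1)}{K_c}\,\Sigma,
\]
and the claim follows from the definition of $R(B,c)$.
\end{proof}

\begin{definition}[\cite{Sha}]
Let $S\subseteq U$ and $i\in S$, and let $P_i$ be the set of elements before $i$ in a uniformly random order of $S$. The \emph{Shapley value} of $i$ is $\varphi_i(g,S)=\E[g(i\mid P_i)]$.
\end{definition}

The next lemma is the key to our result. Its proof combines Owen's integral formula~\cite{Owen} with Bessel's inequality for the degree-one Fourier coefficients under a product measure (see~\cite{OD}).

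\begin{lemma}\label{lem:shapley}
For every monotone function $g$ and all $S,O\subseteq U$,
\[
\Bigl(\sum_{i\in O\cap S}\varphi_i(g,S)^2\Bigr)^{1/2}\le\frac\pi2\,\Delta_g(O).
\]
\end{lemma}
\begin{proof}
For $s\in(0,1)$, let $Z$ contain each element of $S$ independently with probability $s$, and put
\[
d_i(s)=\E\bigl[g(Z\cup\{i\})-g(Z\setminus\{i\})\bigr].
\]
Generate the random order by independent uniform arrival times in $[0,1]$. Conditioning on the arrival time of $i$ gives $\varphi_i(g,S)=\int_0^1d_i(s)\,ds$.

Let $h(Z)=g(Z)-g(Z\setminus O)$. By monotonicity,
\[
0\le h(Z)\le g\bigl((Z\setminus O)\cup O\bigr)-g(Z\setminus O)\le\Delta_g(O).
\]
So the variance of $h(Z)$ is at most $\Delta_g(O)^2/4$. The random variables
\[
\chi_i=\frac{\mathbf 1[i\in Z]-s}{\sqrt{s(1-s)}},\qquad i\in S,
\]
are orthonormal and have mean zero. For $i\in O\cap S$, the term $g(Z\setminus O)$ is independent of $\chi_i$, and hence
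\[
\E[h(Z)\chi_i]=\E[g(Z)\chi_i]=\sqrt{s(1-s)}\,d_i(s).
\]
Bessel's inequality, applied to $h(Z)-\E[h(Z)]$, yields
\[
s(1-s)\sum_{i\in O\cap S}d_i(s)^2\le\frac{\Delta_g(O)^2}{4}.
\]
The norm of an integral is at most the integral of the norm. The left-hand side of the lemma is therefore at most
\[
\int_0^1\frac{\Delta_g(O)}{2\sqrt{s(1-s)}}\,ds=\frac\pi2\,\Delta_g(O).\qedhere
\]
\end{proof}

\section{$(1+\lambda)$-EA with Fixed Prices}\label{sec:fixed}

We begin with a single epoch, in which selection uses a price vector $p\in\mathbb R_{\ge0}^n$ and the true cost only decides when to stop.

\subsection{Algorithm}

An epoch is shown in Algorithm~\ref{alg:epoch}. It starts from the empty set and uses only elements of price at most $\theta$. Offspring are created by standard bit mutation, in which the bits flip independently with probability $1/n$ each. The next parent is an offspring that adds one element with the largest gain per price. This ratio counts as $+\infty$ whenever the price is zero.

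All epochs share an archive, which initially contains $\emptyset$. Every evaluated set enters the archive unless some member has at most its cost and at least its value. We denote by $x_b$ a member of largest value among those of cost at most $b$. Thus $f(x_b)\ge f(X)$ for every evaluated $X$ with $c(X)\le b$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $E:=\{i\in U:p_i\le\theta\}$, $X:=\emptyset$
\WHILE{$c(X)\le B$ and $X\ne E$}
\STATE create and evaluate $\lambda$ independent offspring of $X$
\STATE $I:=\{i\in E\setminus X: X\cup\{i\}\text{ is one of the offspring}\}$
\STATE \textbf{if} $I=\emptyset$ \textbf{then return} $X$
\STATE $X:=X\cup\{i\}$ for an $i\in I$ that maximizes $f(i\mid X)/p_i$
\ENDWHILE
\RETURN $X$
\end{algorithmic}
\caption{$\textsc{Epoch}(p,\theta)$, further input: $f,c,B,\lambda$}\label{alg:epoch}
\end{algorithm}

\subsection{Analysis}

An epoch \emph{visits} the successive values of $X$. It has at most $\min\{n,K_c+1\}$ generations. We call it \emph{complete} if in every generation all sets $X\cup\{i\}$ with $i\notin X$ occur as offspring. One mutation creates a given such set with probability at least $1/(en)$, so
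\begin{equation}\label{eq:complete}
\Pr[\text{the epoch is not complete}]\le n^2e^{-\lambda/(3n)}.
\end{equation}
Our ratios are expressed by
\[
\rho(L)=\begin{cases}1-e^{-\alpha_fL}&\text{if }L\ge1,\\[2pt]
\alpha_fL/(1+\alpha_fL)&\text{if }0<L<1.\end{cases}
\]
Since $2^y\le1+y$ on $[0,1]$, we have $\rho(L)\ge1-2^{-\alpha_fL}$ for all $L>0$. The following lemma adapts the classical analysis of the density greedy algorithm~\cite{KMN,QSYT}.

\begin{lemma}\label{lem:greedy}
Suppose that a complete epoch with $\theta>0$ visits a set $X$ with $X=E$ or $p(X)\ge\theta$. Let $L>0$ and $p(O)\le\theta/L$. If $F\ge f(X)$ and $F\ge f(\{i\})$ for all $i\in O$, then $F\ge\rho(L)f(O)$.
\end{lemma}
\begin{proof}
Write $\alpha=\alpha_f$ and let
\[
b=|O\setminus E|,\qquad\mu=1/L-b,\qquad\tau=f(O)-bF/\alpha.
\]
Each element outside $E$ has price above $\theta$. Hence $\mu>0$ and $p(O\cap E)\le\theta\mu$.

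Take any $Y\subseteq E$ and add the elements of $O\setminus Y$ one at a time. An element $j\in E$ gains at most $f(j\mid Y)/\alpha$, and an element $j\notin E$ gains at most $f(j\mid\emptyset)/\alpha\le F/\alpha$. As $f(Y\cup O)\ge f(O)$,
\begin{equation}\label{eq:gain}
\sum_{j\in(O\cap E)\setminus Y}f(j\mid Y)\ge\alpha\bigl(\tau-f(Y)\bigr).
\end{equation}

We claim that
\begin{equation}\label{eq:tau}
F\ge(1-e^{-\alpha/\mu})\,\tau.
\end{equation}
This is clear if $f(X)\ge\tau$, which by~\eqref{eq:gain} includes the case $X=E$. Otherwise $p(X)\ge\theta$, and the gap $\tau-f(Y)$ is positive for all sets $Y$ visited up to $X$. Consider the step that adds $i$ to such a set $Y$. If $p_i>0$, then all elements of $E\setminus Y$ have positive price, and $i$ has the largest gain per price among them. By~\eqref{eq:gain},
\[
f(i\mid Y)\ge\frac{\alpha p_i}{\theta\mu}\bigl(\tau-f(Y)\bigr).
\]
The same inequality is trivial if $p_i=0$. So the step multiplies the gap by at most $e^{-\alpha p_i/(\theta\mu)}$. The initial gap is at most $\tau$, and~\eqref{eq:tau} follows from $p(X)\ge\theta$.

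If $L\ge1$, then $\mu>0$ forces $b=0$, and~\eqref{eq:tau} is the assertion. If $L<1$, we use $1/(1-e^{-y})\le1+1/y$ for $y>0$ to obtain
\[
f(O)=\tau+\frac{bF}{\alpha}\le F\Bigl(1+\frac\mu\alpha+\frac b\alpha\Bigr)=F\Bigl(1+\frac1{\alpha L}\Bigr).\qedhere
\]
\end{proof}

With the singleton costs as prices, this already covers the budget $R(B,c)$.

\begin{theorem}\label{thm:fixed}
Let $\sigma_c>0$ and $p_i=c(\{i\})$, and suppose that the epochs $\textsc{Epoch}(p,p_j)$, $j\in U$, are complete. Let $0<\Bhat\le B$ and $L>0$. Then $f(x_{\Bhat})\ge\rho(L)f(O)$ for every $O$ with $c(O)\le\Bhat$ and $p(O)\le\sigma_c\Bhat/(2L)$.
\end{theorem}
\begin{proof}
Let $\theta=\sigma_c\Bhat/2$. An epoch depends on its threshold only through $E$. So either $E=\emptyset$ and the epoch for $\theta$ just visits $\emptyset$, or one of the $n$ epochs is an epoch for $\theta$.

If this epoch visits no set of cost above $\Bhat$, it ends with $X=E$. Otherwise let $S$ be the first such set and $X$ its predecessor. By~\eqref{eq:single}, $p(S)>2\theta$, and so $p(X)>\theta$. In both cases $c(X)\le\Bhat$. All singletons of $O$ have been evaluated and cost at most $\Bhat$. Lemma~\ref{lem:greedy} now applies with $F=f(x_{\Bhat})$.
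\end{proof}

\section{$(1+\lambda)$-EA with Adaptive Prices}\label{sec:adaptive}

Singleton prices can overestimate the cost of a set by a factor of $n$. We now let the algorithm learn better prices from its own solutions.

\subsection{Algorithm}

Algorithm~\ref{alg:main} first runs the epochs of Theorem~\ref{thm:fixed}. It then sets all prices to zero and runs $16n^2$ further epochs with a linearly growing threshold. After each of these, it estimates the Shapley values of the returned set for the truncated cost
\[
g(X)=\min\{c(X)/B,\,1\}
\]
and adds their squares to the prices.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $p_i:=c(\{i\})$ for all $i\in U$
\STATE run $\textsc{Epoch}(p,p_j)$ for each $j\in U$
\STATE $p:=(0,\dots,0)$
\FOR{$t:=1$ to $16n^2$}
\STATE $S:=\textsc{Epoch}(p,\,t/(4n))$
\STATE draw $\lambda$ independent uniformly random orders of $S$ and evaluate their prefixes
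\FOR{$i\in S$}
\STATE $w_i:=$ mean of $g(i\mid\text{elements before }i)$ over the $\lambda$ orders
\STATE $p_i:=p_i+w_i^2$
\ENDFOR
\ENDFOR
\RETURN $x_B$
\end{algorithmic}
\caption{$(1+\lambda)$-EA with archive and adaptive prices, input: $f,c,B,\lambda$}\label{alg:main}
\end{algorithm}

\subsection{Analysis}

The following theorem is our main result. It applies to every monotone cost function.

\begin{theorem}\label{thm:main}
Let $\lambda=\lceil15n\ln n\rceil$. Algorithm~\ref{alg:main} uses $O(n^3K_c\log n)$ evaluations and returns a feasible set $x_B$. With probability at least $1-33/n$, we have $f(x_B)\ge\rho(L)f(O)$ simultaneously for all $L>0$ and all feasible $O$ such that
\[
\text{(a)}\quad\Delta_c(O)\le\frac{B}{4\sqrt{Ln}}
\qquad\text{or}\qquad
\text{(b)}\quad\sigma_c>0\ \text{ and }\ \sum_{i\in O}c(\{i\})\le\frac{\sigma_cB}{2L}.
\]
In particular, on this event,
\begin{align}
f(x_B)&\ge(1-e^{-\alpha_fL})\cdot\OPT\Bigl(\frac{\sigma_cB}{4\sqrt{Ln}}\Bigr)&&\text{if }\sigma_c>0\text{ and }L\ge1,\label{eq:new}\\
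f(x_B)&\ge\frac{\alpha_f}{2+\alpha_f}\cdot\OPT\bigl(R(B,c)\bigr)&&\text{if }\alpha_c>0.\label{eq:old}
\end{align}
\end{theorem}

\begin{proof}
There are $16n^2+n$ epochs. Each takes $O(\lambda K_c)$ evaluations including the price update, because $|S|\le K_c+1$. This gives the runtime.

Let $T=16n^2$ and $\theta_t=t/(4n)$. For iteration $t$ of the main loop, let $p^t$ be the prices at its start, $S_t$ the returned set, and $w^t$ the estimates, with $w_i^t=0$ for $i\notin S_t$.

\paragraph{Step 1: The random events.}
Condition on the run up to the choice of $S_t$. For $i\in S_t$, the estimate $w_i^t$ is the mean of $\lambda$ independent variables with values in $[0,\Delta_g(\{i\})]$ and expectation $\varphi_i(g,S_t)$. By Hoeffding's inequality~\cite{Hoe}, such a mean exceeds its expectation by more than $\varepsilon\Delta_g(\{i\})$ with probability at most $e^{-2\lambda\varepsilon^2}$. Hence
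\begin{equation}\label{eq:est}
w_i^t\le\varphi_i(g,S_t)+\frac{\Delta_g(\{i\})}{\sqrt{6n}}
\end{equation}
fails with probability at most $e^{-\lambda/(3n)}\le n^{-5}$. Together with~\eqref{eq:complete}, the probability that some epoch is incomplete or that~\eqref{eq:est} ever fails is at most
\[
\bigl((16n^2+n)n^2+16n^3\bigr)n^{-5}\le33/n.
\]
From now on we assume that neither happens. This event does not depend on $O$ or $L$. Case~(b) follows from Theorem~\ref{thm:fixed}, so let $O$ and $L$ satisfy~(a).

\paragraph{Step 2: The price of $O$ grows slowly.}
For $i\in O$ we have $\Delta_g(\{i\})\le\Delta_g(O)\le\Delta_c(O)/B$. The first inequality holds by monotonicity, and the second because truncation does not enlarge differences. The estimates are nonnegative, so~\eqref{eq:est}, Lemma~\ref{lem:shapley} and the triangle inequality give
\[
\Bigl(\sum_{i\in O}(w_i^t)^2\Bigr)^{1/2}\le\Bigl(\frac\pi2+\frac1{\sqrt6}\Bigr)\Delta_g(O)\le\frac{2\Delta_c(O)}{B}\le\frac1{2\sqrt{Ln}}.
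\]
Each iteration therefore raises the price of $O$ by at most $1/(4Ln)$, and
\begin{equation}\label{eq:priceO}
p^t(O)\le\theta_t/L\qquad\text{for all }t\le T.
\end{equation}

\paragraph{Step 3: Some iteration is good.}
Call iteration $t$ \emph{good} if $S_t$ is feasible or $p^t(S_t)\ge2\theta_t$. Suppose that no iteration is good. Then $g(S_t)=1$ for all $t$. The increments of $g$ along any order of $S_t$ sum to $1$, so $\sum_iw_i^t=1$ and $\sum_i(w_i^t)^2\le1$. Consider the potential
\[
\Phi_t=\sum_{i\in U}\ln(1+np_i^t).
\]
We have $\Phi_1=0$. Since $p^{T+1}(U)\le T$, concavity of the logarithm gives
\begin{equation}\label{eq:upper}
\Phi_{T+1}\le n\ln(1+T).
\end{equation}
Using $\ln(y/z)\ge(y-z)/y$ and then the Cauchy--Schwarz inequality, we get
\[
\Phi_{t+1}-\Phi_t\ge\sum_{i\in S_t}\frac{(w_i^t)^2}{1/n+p_i^{t+1}}
\ge\frac{\bigl(\sum_{i\in S_t}w_i^t\bigr)^2}{|S_t|/n+p^{t+1}(S_t)}
\ge\frac1{2+p^t(S_t)}>\frac{2n}{4n+t}.
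\]
Summing over $t$ and comparing with an integral yields
\[
\Phi_{T+1}>2n\ln\frac{4n+1+T}{4n+1}=2n\ln\Bigl(4n+\frac1{4n+1}\Bigr)>n\ln(16n^2+1).
\]
This contradicts~\eqref{eq:upper}.

\paragraph{Step 4: A good iteration gives the approximation.}
Let $t$ be good. If $S_t$ is feasible, the complete epoch has ended with $S_t=E$, and we put $X=S_t$. Otherwise let $X$ be the predecessor of $S_t$. It is feasible, and $p^t(X)\ge\theta_t$ because the last element has price at most $\theta_t$. The singletons of $O$ are feasible and have been evaluated. By~\eqref{eq:priceO}, Lemma~\ref{lem:greedy} applies with $F=f(x_B)$. This proves case~(a).

Inequality~\eqref{eq:new} follows from~(a) and $\Delta_c(O)\le c(O)/\sigma_c$. Inequality~\eqref{eq:old} follows from~(b) with $L=1/2$, by Lemma~\ref{lem:R} and $\alpha_c\le\sigma_c$.
\end{proof}

In~\cite{NR} all marginal costs are assumed positive, so $\sigma_c\ge\alpha_c>0$ and both~\eqref{eq:new} and~\eqref{eq:old} apply. The ratio in~\eqref{eq:old} is strictly larger than the one proved there, because $1/(2+\alpha_f)\ge1/3>(1-1/e)/2$. As in~\cite{NR}, one archive can serve all smaller bounds.

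\begin{corollary}
Let $B$ be a positive integer, $J=\lceil\log_2B\rceil$ and $\lambda=\lceil15n\ln(nB)\rceil$. Run Algorithm~\ref{alg:main} for the bounds $B,B/2,\dots,B/2^J$ with a common archive. With probability at least $1-33/n$, the guarantees of Theorem~\ref{thm:main} hold for all $\Bhat\in[1,B]$ at once, with $\Bhat$ in place of $B$ and with the constant $4$ in (a) and~\eqref{eq:new} replaced by $8$.
\end{corollary}
\begin{proof}
Step~1 fails in some run with probability at most $33(J+1)n^4/(nB)^5\le33/n$. Theorem~\ref{thm:fixed} gives case~(b) for all $\Bhat$. For case~(a), take the run with bound $B'\in(\Bhat/2,\Bhat]$. Then $\Delta_c(O)\le B'/(4\sqrt{Ln})$, so Steps~2 and~3 apply to it. In Step~4, the set $X$ and the singletons of $O$ cost at most $\Bhat$, and we take $F=f(x_{\Bhat})$.
\end{proof}

Subadditivity, unlike submodularity, is preserved under maxima. We can therefore handle any number of constraints with no further loss.

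\begin{corollary}
Let $c_1,\dots,c_d$ be monotone subadditive costs with bounds $B_1,\dots,B_d>0$. With $O(n^4\log n)$ evaluations of each function and probability $1-o(1)$, one can find a set that satisfies all $d$ constraints and has value at least $(1-e^{-\alpha_f})f(O)$ for every $O$ with $c_j(O)\le B_j/(4\sqrt n)$, $1\le j\le d$.
\end{corollary}
\begin{proof}
Apply~\eqref{eq:new} to $c=\max_jc_j/B_j$ with $B=L=1$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now examine how far the budget reduction can be improved. An algorithm \emph{with $N$ evaluations} accesses $f$ and $c$ only by evaluating at most $N$ sets, and its output is one of these sets. Its other computations are unrestricted.

\subsection{Randomized Algorithms}

For a subadditive cost, $s\ge1$ and $c(O)\le B/s$, Theorem~\ref{thm:main} gives a ratio of at least $1-2^{-\alpha_fs^2/(16n)}$. For polynomial $N$, the next theorem shows that this exponent is optimal up to a factor $O(\log n)$. The cost function and the indistinguishability argument are those of~\cite{GHIM,SF}. As in~\cite{HFWK}, the objective also hides the optimal set.

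\begin{theorem}\label{thm:rand}
Let $\alpha\in(0,1]$, $N\ge3$ and $\beta=\lceil2\ln N\rceil$, and let $s$ be an integer with $1\le s\le n/(30\beta)$. For every randomized algorithm with $N$ evaluations, there is an instance with $\alpha_f\ge\alpha$, a submodular cost and $\OPT(B/s)=1$ on which, with probability at least $1-2/N$, the output is infeasible or has value at most
\[
1-\exp\bigl(-240\,\alpha s^2\beta/n\bigr).
\]
\end{theorem}
\begin{proof}
Let $B=s\beta$, $h=\lfloor n/(30s)\rfloor\ge\beta\ge3$ and $q=1-\alpha/h$. For integers $m,j\ge0$ put
\[
\psi_m(j)=\begin{cases}q^j&\text{if }j\le m,\\ q^m\max\{0,\,1-(j-m)/h\}&\text{if }j>m.\end{cases}
\]
For a uniformly random set $O$ of size $2h$, define
\begin{align*}
c(X)&=\min\bigl\{|X\setminus O|+\min\{|X\cap O|,\beta\},\ B+1\bigr\},\\
f(X)&=1-q^{|X\setminus O|}\,\psi_h(|X\cap O|)\,\psi_B(|X|).
\end{align*}
The cost is the rank function of a truncated partition matroid and hence submodular. We have $c(O)=B/s$, $f(O)=1$ and $0\le f\le1$.

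To verify $\alpha_f\ge\alpha$, write $D_iu(X)=u(X)-u(X\cup\{i\})$. Call a nonnegative nonincreasing set function $u$ \emph{regular} if $D_iu(X)\ge\alpha D_iu(Y)$ for all $X\subseteq Y$ and $i\notin Y$. The identity
\[
D_i(uv)(X)=D_iu(X)\,v(X)+u(X\cup\{i\})\,D_iv(X)
\]
shows that products of regular functions are regular. The decrement $\psi_m(j)-\psi_m(j+1)$ equals $\alpha q^j/h$ for $j<m$, equals $q^m/h$ for $m\le j<m+h$, and is zero afterwards. So each decrement is at least $\alpha$ times any later one. All three factors of $1-f$ are therefore regular, which shows that $f$ is monotone with $\alpha_f\ge\alpha$.

For a set $X$, let $X'$ consist of its $\min\{|X|,B+1\}$ smallest elements. Call $X$ \emph{revealing} if $|X'\cap O|>\beta$, or if $|X|<B+h$ and $|X\cap O|>h$. On every other set, $c$ and $f$ agree with
\[
c_0(X)=\min\{|X|,B+1\},\qquad f_0(X)=1-q^{|X|}\psi_B(|X|),
\]
which do not depend on $O$. We have $B+1\le2s\beta$ and $B,h\le sh\le n/30$. A fixed set is thus revealing with probability at most
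\[
\binom{B+1}{\beta}\Bigl(\frac{2h}{n}\Bigr)^{\beta}+\binom{2h}{h}\Bigl(\frac{B+h}{n}\Bigr)^{h}
\le\Bigl(\frac{4e}{30}\Bigr)^{\beta}+\Bigl(\frac{8}{30}\Bigr)^{h}\le2e^{-\beta}\le\frac2{N^2}.
\]

Fix the random bits of the algorithm and run it on $(f_0,c_0)$. With probability at least $1-2/N$ over $O$, none of the evaluated sets is revealing, and then the run on $(f,c)$ is identical. In that case a feasible output has at most $B$ elements and value at most $1-q^{2B}$. Since $q\ge e^{-2\alpha/h}$ and $h\ge n/(60s)$, we have $q^{2B}\ge\exp(-240\alpha s^2\beta/n)$. Averaging over the random bits gives a fixed $O$ with the claimed property.
\end{proof}

In particular, a constant ratio with polynomially many evaluations requires $s=\Omega(\sqrt{n/\log n})$. For constant $\alpha_f$, Theorem~\ref{thm:main} achieves one with $s=4\sqrt n$.

\subsection{Deterministic Algorithms}

Without randomness, an almost linear reduction of the budget is unavoidable, even for the simplest objective. A barrier of the same kind is known for the deterministic approximation of subadditive functions from their values~\cite{BDF}.

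\begin{theorem}\label{thm:det}
Let $s\ge1$, $\beta=\lceil\log_2(4N+4)\rceil$ and $f(X)=|X|$. For every deterministic algorithm with $N$ evaluations, there are a monotone subadditive cost and a bound $B$ for which the output is infeasible or has value at most $(4s\beta/n)\cdot\OPT(B/s)$.
\end{theorem}
\begin{proof}
Let $B=2s\beta$. Run the algorithm on the cost $c_0$ with $c_0(\emptyset)=0$ and $c_0(X)=|X|+\beta$ otherwise. Let $\mathcal Q$ consist of $U$ and all nonempty evaluated sets, so $|\mathcal Q|\le N+1$.

Choose $O\subseteq U$ uniformly at random. For $m\ge0$ and $Q_0,\dots,Q_m\in\mathcal Q$, consider the remainder $W=Q_0\setminus(Q_1\cup\dots\cup Q_m)$, and call it \emph{large} if $|W|>(m+1)\beta$. The probability that $O$ contains some large remainder is at most
\[
\sum_{m\ge0}(N+1)^{m+1}2^{-(m+1)\beta}\le\sum_{m\ge0}4^{-(m+1)}=\frac13.
\]
Since $|O|\ge n/2$ holds with probability at least $1/2$, we can fix a set $O$ with $|O|\ge n/2$ that contains no large remainder.

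Give each $Q\in\mathcal Q$ the weight $|Q|+\beta$, and add $O$ as a further set of weight $2\beta$. Let $c(X)$ be the least total weight of a cover of $X$ by these sets. Then $c$ is monotone and subadditive, $c(\emptyset)=0$, and $c(O)\le B/s$. Thus $\OPT(B/s)\ge n/2$.

We claim that $c(Q_0)=c_0(Q_0)$ for every $Q_0\in\mathcal Q$. The set $Q_0$ covers itself, and every cover without $O$ has weight at least $|Q_0|+\beta$. If $O,Q_1,\dots,Q_m$ cover $Q_0$, then the remainder $W$ lies in $O$ and is not large. This cover has weight
\[
2\beta+m\beta+\sum_{j=1}^m|Q_j|\ge(m+2)\beta+|Q_0|-|W|\ge|Q_0|+\beta,
\]
which proves the claim.

The algorithm therefore behaves identically on $c$ and $c_0$. If its output is feasible, it has at most $B=2s\beta$ elements, and the theorem follows.
\end{proof}

Against the budget $B/(4\sqrt n)$, every deterministic algorithm with polynomially many evaluations thus has worst-case ratio $O(\log n/\sqrt n)$. This includes the greedy algorithm of~\cite{ZV,QSYT}. On the same instances, Algorithm~\ref{alg:main} reaches $1-1/e$ with probability $1-o(1)$.

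\section{Conclusions}\label{sec:concl}

Earlier guarantees for EAs under general cost constraints refer to a budget that may shrink by a factor of order $n$ and that vanishes with the submodularity ratio of the cost. We have shown that a single-objective EA with archive and adaptive prices needs only a factor $4\sqrt n$ for every subadditive cost, and that it then reaches the ratio $1-e^{-\alpha_f}$. With polynomially many evaluations, the exponent $1/2$ is optimal and no deterministic algorithm attains it. We leave open the remaining factor $\sqrt{\log n}$, and whether the guarantee can be had with nearly linearly many evaluations. The algorithm has not been tested experimentally.

\end{document}
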